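\documentclass[11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\K{\mathcal K}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\V{\mathcal V}
\newcommand\id{\operatorname{id}}
\newcommand\tr{\operatorname{tr}}
\newcommand\abs{\operatorname{abs}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proc}[theorem]{Procedure}

\title{Approximating the Least Step Number in Relaxed ISS\\ Small-Gain Theorems for Linear Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed small-gain theorems establish input-to-state stability (ISS) of an interconnection from estimates over $M$ time steps. We study how close a procedure can come to the least possible $M$ when the local Lyapunov-type functions and the gains are arbitrary. For stable linear interconnections of total dimension $n$, we give a procedure that reads only approximations of the coefficients and returns a valid step number at most $5n^2$ times the least one. The order is optimal: no procedure of this kind guarantees the factor $(n-1)^2$. The upper bound rests on a critical exponent theorem for the small-gain condition. For exact rational coefficients and every sufficiently large $n$, we show that no algorithm guarantees the factor $cn$, where $c>0$ is an absolute constant. This holds already for two subsystems. In particular, the least step number is not computable.
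\end{abstract}

{\small\noindent\textbf{Keywords:} input-to-state stability, small-gain conditions, finite-step Lyapunov functions, critical exponent, undecidability}

\section{Introduction}

A small-gain theorem derives ISS of an interconnection from one Lyapunov-type function per subsystem and a condition on the gains between them. Classically, the estimates refer to a single time step. Building on an idea from \cite{AP}, estimates over $M$ steps were used in \cite{GL,GLW} for systems without inputs. Geiselhart and Wirth \cite{GW} developed the corresponding ISS theory. They proved that every exponentially ISS system satisfies their hypotheses for some $M$, with norms as local functions. The approach has since been extended to closed sets and certain non-exponential rates \cite{NGGRW} and to infinite networks \cite{NMW}, and it is used in distributed predictive control \cite{NS}.

The step number $M$ is the price of the relaxation, because the estimate for one subsystem may involve all subsystems within distance $M$ in the network. The converse theorems just mentioned give sufficient values of $M$ in terms of overshoot and decay rate. Similarly, \cite[Procedure~5.10]{GW} fixes the local functions and increases $M$ until the test is passed. These values can exceed the least possible step number $M_*$ by an arbitrary factor, even for linear systems of dimension three. We ask how far this can be improved.

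For stable linear interconnections of total dimension $n$ we prove the following.
\begin{enumerate}
\item A procedure that reads only approximations of the coefficients finds a valid step number $M\le 5n^2M_*$. The factor does not depend on overshoot, decay rate or the partition into subsystems.
\item For $n\ge2$, no procedure of this kind guarantees $M\le(n-1)^2M_*$. The example has $n$ scalar subsystems.
\item There is $c>0$ such that, for each $n\ge1/c$, no algorithm working with exact rational coefficients guarantees $M\le cnM_*$. This holds for two subsystems, and also for subsystems of dimension at most three.
\end{enumerate}
Thus the best factor obtainable from approximate data has order $n^2$. For exact data a gap between $cn$ and $5n^2$ remains. We make no claims about running times.

The main step is a critical exponent theorem. Validity of $M$ is equivalent to $\mu(A^M)<1$, where $A$ is the system matrix and $\mu$ is a $1$-radius in the sense of \cite{Pro}. We show that if $A$ is stable and $\mu(A)\le1$, then $\mu(A^M)<1$ for all $M\ge5n^2$. The closest earlier result we know is that of Ma\v r\'ik and Pt\'ak \cite{MP}, who found the critical exponent $n^2-n+1$ of the maximum norm. There the norm is fixed, whereas here each subsystem may use any norm.

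Computational obstacles to finding $M$ are pointed out in \cite[Remark~5.11]{GW}. For simple nonlinear classes, stability itself is already hard to decide \cite{BT99}. In our third result the system matrices are nilpotent, so the obstacle lies in the small-gain condition alone. Related work shows that the $1$-radius can be approximated to any accuracy \cite{Mor}, that doing so is NP-hard \cite{JP}, and that certain threshold problems for matrix products are undecidable \cite{BT00,Kie}.

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:prob} states the problem. Valid step numbers are characterized in Section~\ref{sec:adm}. Section~\ref{sec:main} contains the critical exponent theorem, the procedure and the lower bound for exact data. The example in Section~\ref{sec:ex} gives the quadratic lower bound. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

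\subsection{Notation and conventions}

We write $|x|$ for the maximum norm of a vector and $\|u\|_\infty$ for the supremum norm of a sequence. For a matrix $F$, let $\rho(F)$ be its spectral radius, $\abs(F)$ the matrix of the moduli of its entries, and $\|F\|$ the sum of these moduli. The norm $\|\cdot\|$ is submultiplicative. We call $F$ \emph{stable} if $\rho(F)<1$. Sums of sets are Minkowski sums.

For matrices $A_1,\dots,A_N$ and a word $w=w_1\cdots w_k$ of length $|w|=k$, put $A_w=A_{w_1}\cdots A_{w_k}$. The matrices are \emph{irreducible} if they are not all zero and have no common invariant subspace in $\C^n$ other than $0$ and $\C^n$. In that case no nonzero row or column vector is annihilated by all $A_i$.

\subsection{Small-gain conditions}

The classes $\K$ and $\Ki$ have their usual meaning. A function $\V$ is \emph{proper and positive definite} if $\alpha_1(|\xi|)\le\V(\xi)\le\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\Ki$. Continuity is not required.

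Gains $\gamma_{ij}\in\Ki\cup\{0\}$ define a monotone map of $\R_+^N$ by $[\Gamma_\oplus(s)]_i=\max_j\gamma_{ij}(s_j)$. The \emph{small-gain condition} is
\begin{equation}\label{eq:sgc}
\Gamma_\oplus(s)\not\ge s\qquad\text{for all }s\in\R^N_+\setminus\{0\}.
\end{equation}
It implies $\Gamma_\oplus^k(s)\to0$ for every $s\in\R^N_+$, see \cite[Theorem~6.4]{Ruf}.

\subsection{The $1$-radius}

The (unnormalized) $1$-radius of $A_1,\dots,A_N\in\C^{n\times n}$ is
\begin{equation}\label{eq:rho1}
\rho_1(A_1,\dots,A_N)=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|A_w\|\Big)^{1/k}=\inf_{k\ge1}\Big(\sum_{|w|=k}\|A_w\|\Big)^{1/k}.
\end{equation}
The limit does not depend on the norm and is invariant under simultaneous similarity. For block triangular matrices it is the largest $1$-radius of the diagonal blocks. To see this, make the off-diagonal blocks arbitrarily small by a similarity and use the infimum in \eqref{eq:rho1}.

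\begin{lemma}\label{lem:trace}
We have $\rho_1(A_1,\dots,A_N)>1$ if and only if $\sum_{|w|=k}|\tr A_w|>n$ for some $k\ge1$.
\end{lemma}

\begin{proof}
For $\theta>\rho_1$, the norm $p(x)=\sum_w\theta^{-|w|}|A_wx|$ satisfies $\sum_{|w|=k}p(A_wx)\le\theta^kp(x)$. Computing traces in an Auerbach basis of $p$ gives $\sum_{|w|=k}|\tr A_w|\le n\theta^k$. So the trace sums are at most $n$ if $\rho_1\le1$.

Conversely, suppose they are bounded. Passing to the diagonal blocks of a composition series changes neither the traces nor $\rho_1$. We may therefore assume that the unital algebra generated by the $A_i$ is semisimple. Then $(X,Y)\mapsto\tr XY$ is nondegenerate on this algebra. Hence $\|A_w\|\le C\sum_v|\tr A_wA_v|$ for a constant $C$ and a fixed finite set of words $v$. The sums in \eqref{eq:rho1} are thus bounded, and $\rho_1\le1$.
\end{proof}

\section{Problem statement}\label{sec:prob}

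We consider the interconnection
\begin{equation}\label{eq:sys}
x_i(k+1)=\sum_{j=1}^NA_{ij}x_j(k)+B_iu(k),\qquad x_i(k)\in\R^{n_i},\quad i=1,\dots,N.
\end{equation}
Let $n=\sum_in_i$, and assume that $A=(A_{ij})$ is stable, so that \eqref{eq:sys} is exponentially ISS. The solution starting in $\xi$ is denoted by $x(k,\xi,u)$.

\begin{definition}\label{def:adm}
An integer $M\ge1$ is \emph{admissible} if there are proper and positive definite functions $\V_i:\R^{n_i}\to\R_+$, gains $\gamma_{ij}\in\Ki\cup\{0\}$ satisfying \eqref{eq:sgc}, and $\gamma_{iu}\in\K\cup\{0\}$ such that
\begin{equation}\label{eq:cert}
\V_i(x_i(M,\xi,u))\le\max\Big\{\max_j\gamma_{ij}(\V_j(\xi_j)),\ \gamma_{iu}(\|u\|_\infty)\Big\}
\end{equation}
for all $i$, all $\xi$ and all bounded $u$. The least admissible integer is denoted by $M_*(A)$.
\end{definition}

Admissible integers exist by \cite[Theorem~5.9]{GW}. They depend on the partition into subsystems but, as we shall see, not on the $B_i$.

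An algorithm has \emph{ratio} $r$ in dimension $n$ if, for every stable $n\times n$ matrix $A$ and every partition, it stops and returns an admissible $M\le rM_*(A)$. We distinguish two kinds of input. With \emph{exact data}, $A$ is rational and given explicitly. With \emph{approximate data}, $A$ is real and the algorithm may request rational approximations of $A$ to any positive tolerance.

\begin{remark}
The procedure in \cite{GW} uses a fixed norm for each $\V_i$ and has no finite ratio. Take two decoupled subsystems with matrices
$J=\left(\begin{smallmatrix}1/2&t\\0&1/2\end{smallmatrix}\right)$ and $0$.
A norm adapted to $J$ shows that $M_*=1$. For a fixed norm, the first $M$ for which $J^M$ is a contraction tends to infinity with $t$.
\end{remark}

\section{Admissible Step Numbers}\label{sec:adm}

Let $P_i$ be the coordinate projection of $\R^n$ onto the $i$th subsystem. For $F=(F_{ij})$ put
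\[
\Sigma_k(F)=\sum_{i_0,\dots,i_k}\|F_{i_ki_{k-1}}\cdots F_{i_1i_0}\|,\qquad
\mu(F)=\rho_1(P_1F,\dots,P_NF)=\inf_{k\ge1}\Sigma_k(F)^{1/k}.
\]
The following criterion eliminates the unknown functions from Definition~\ref{def:adm}. Its proof uses a set iteration familiar from \cite{Pro} and from decentralized set invariance \cite{RKF}.

\begin{theorem}\label{thm:crit}
For system \eqref{eq:sys} and $M\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] $M$ is admissible.
\item[(ii)] $\mu(A^M)<1$.
\item[(iii)] Estimate \eqref{eq:cert} holds with polyhedral norms $\V_i$, linear $\gamma_{iu}$, and $\gamma_{ij}=\theta\id$ for some $\theta\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $F=A^M$, $Q_i^0=[-1,1]^{n_i}$ and $Q_i^{k+1}=\sum_jF_{ij}Q_j^k$. Then
\[
Q^k_{i_k}=\sum_{i_0,\dots,i_{k-1}}F_{i_ki_{k-1}}\cdots F_{i_1i_0}Q^0_{i_0}.
\]
Hence the maxima of the $n$ coordinate functions on the symmetric set $\prod_iQ_i^k$ add up to $\Sigma_k(F)$.

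Assume (i) and let $s_i=\sup_{Q_i^0}\V_i$. Each point of $Q_i^{k+1}$ equals $(F\xi)_i$ for some $\xi\in\prod_jQ_j^k$. By \eqref{eq:cert} with $u=0$ and induction, $\V_i\le[\Gamma_\oplus^k(s)]_i$ on $Q_i^k$. So the radii of the sets $Q_i^k$ tend to zero. Thus $\Sigma_k(F)\to0$, which gives (ii).

Assume (ii). Choose $k\ge1$ and $\eta\in(0,1)$ with $\Sigma_k(F)\le\eta^k$, so that $Q_i^k\subset\eta^kQ_i^0$. The symmetric polytopes $Z_i=\sum_{l=0}^{k-1}\eta^{-l}Q_i^l$ then satisfy $\sum_jF_{ij}Z_j\subset\eta Z_i$. Let $\V_i$ be the norm with unit ball $Z_i$. For some $C>0$ and any $\theta\in(\eta,1)$,
\[
\V_i(x_i(M,\xi,u))\le\eta\max_j\V_j(\xi_j)+C\|u\|_\infty
\le\max\Big\{\theta\max_j\V_j(\xi_j),\ \frac{C\theta}{\theta-\eta}\|u\|_\infty\Big\}.
\]
This is (iii). Clearly (iii) implies (i).
\end{proof}

\begin{remark}\label{rem:scalar}
The gains in (iii) also meet the additional robustness hypotheses of \cite[Theorems~5.1 and~5.4]{GW}, and the proof of (ii) used only $u=0$. So the maximum and summation forms of those theorems allow the same step numbers as Definition~\ref{def:adm}. For scalar subsystems, $\Sigma_k(F)=\|\abs(F)^k\|$ and hence $\mu(F)=\rho(\abs(F))$.
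\end{remark}

\section{Approximating the Least Step Number}\label{sec:main}

By \eqref{eq:rho1} and Lemma~\ref{lem:trace}, each of the inequalities $\mu(A^M)<1$ and $\mu(A^M)>1$ can be confirmed in finite time when it holds. The difficulty is the case $\mu(A^M)=1$. We first show that it cannot persist over many multiples of $M$.

\subsection{A critical exponent for the small-gain condition}

\begin{theorem}\label{thm:exp}
Let $A\in\R^{n\times n}$ be stable, with any partition into subsystems. If $\mu(A)\le1$, then $\mu(A^M)<1$ for every $M\ge5n^2$.
\end{theorem}

By scaling, this says that $\mu(A^M)<\mu(A)^M$ for all $M\ge5n^2$ whenever $\rho(A)<\mu(A)$.

The idea of the proof is as follows. If $\mu(A^M)=\mu(A)=1$, some vector suffers no cancellation between consecutive multiples of $M$. Strict convexity yields a vector with this property for two interlaced time grids. The cancellation-free intervals then overlap and can be joined, which contradicts stability.

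\begin{proof}
Put $A_i=P_iA$, so that $A=\sum_iA_i$. If the assertion fails, then for some $M\ge5n^2$
\begin{equation}\label{eq:contra}
\rho(A)<1,\qquad\rho_1(A_1,\dots,A_N)\le1,\qquad\rho_1(A_1A^{M-1},\dots,A_NA^{M-1})\ge1.
\end{equation}
We show that \eqref{eq:contra} is impossible for any complex matrices $A_i$ with sum $A$. Passing to a suitable diagonal block of a composition series, we may assume that the $A_i$ are irreducible. This does not increase $n$. Expanding $A^{M-1}$ shows that the last radius in \eqref{eq:contra} is at most $\rho_1(A_1,\dots,A_N)^M$. Thus $\rho_1(A_1,\dots,A_N)=1$.

Let $m=2n^2-1$. Lemma~\ref{lem:span} gives a decomposition $\C^n=W_0\oplus\dots\oplus W_{d-1}$, with indices modulo $d\le n$, such that $A_iW_j\subset W_{j+1}$ and
\begin{equation}\label{eq:span}
\operatorname{span}\{A_cy:|c|=m\}=W_{j+m}\qquad\text{for all }y\in W_j\setminus\{0\}.
\end{equation}
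Choose a multiple $D$ of $d$ with $m<D\le m+n$. Then
\begin{equation}\label{eq:D}
0<D-m,\qquad D+m<M.
\end{equation}

\emph{Step 1: Invariant norms.} We construct the invariant norm of \cite{Pro} in integral form. For a probability measure $\nu$ on the unit sphere of row vectors $\ell$, define a measure $\mathcal L\nu$ by
\[
\int f\,d\mathcal L\nu=\int\sum_{i:\,\ell A_i\ne0}|\ell A_i|\,f\big(\ell A_i/|\ell A_i|\big)\,d\nu(\ell).
\]
Its mass is positive by irreducibility. The Schauder--Tychonoff theorem, applied to the normalized map, gives $\nu$ and $\theta>0$ with $\mathcal L\nu=\theta\nu$. Put
\[
p(y)=\int|\ell y|\,d\nu(\ell),\qquad q(y,y')=\int\sqrt{|\ell y|^2+|\ell y'|^2}\,d\nu(\ell).
\]
Then $\sum_ip(A_iy)=\theta p(y)$. The kernel of the nonzero seminorm $p$ is therefore invariant, so $p$ is a norm. Iterating the identity shows that $\theta=\rho_1(A_1,\dots,A_N)=1$. Hence
\begin{equation}\label{eq:inv}
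\sum_ip(A_iy)=p(y),\qquad\sum_iq(A_iy,A_iy')=q(y,y'),\qquad p(Ay)\le p(y).
\end{equation}

\emph{Step 2: Vectors without cancellation.} Let $X_t$ range over $A_1,\dots,A_N$ if $M$ divides $t$, and let $X_t=A$ otherwise. For $s\in\Z$ define
\[
p_s(y)=\lim_{k\to\infty}\sum p(X_{s+k}\cdots X_{s+1}y),
\]
where the sum is over all choices. The sums are nonincreasing in $k$ by \eqref{eq:inv}. So $p_s$ is a seminorm, $p_s\le p$, $p_{s+M}=p_s$, and $p_s(y)=\sum p_{s+1}(X_{s+1}y)$.

By \eqref{eq:contra}, $\sum\|X_{kM}\cdots X_1\|\ge1$ for all $k$, so $p_0\ne0$. Let $y$ maximize $p_0/p$ on $\bigcup_jW_j\setminus\{0\}$, with maximum $\kappa>0$. Then
\[
\kappa p(y)=p_0(y)=\sum p_0(X_{kM}\cdots X_1y)\le\kappa\sum p(X_{kM}\cdots X_1y)\longrightarrow\kappa p_0(y),
\]
and therefore $p_0(y)=p(y)$.

The sets $G_s=\{y:p_s(y)=p(y)\}$ are closed and invariant under complex scalars. We have just shown that $G_0\cap W_j\ne\{0\}$ for some $j$. Moreover,
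\begin{equation}\label{eq:G}
\begin{aligned}
y\in G_s\quad&\Longrightarrow\quad A_iy\in G_{s+1}\ \text{ for all }i,\\
y\in G_s,\ M\nmid s+1\quad&\Longrightarrow\quad Ay\in G_{s+1}\ \text{ and }\ p(Ay)=p(y).
\end{aligned}
\end{equation}
The first line follows from $p_s(y)\le\sum_ip_{s+1}(A_iy)\le\sum_ip(A_iy)=p(y)$. The second follows from $p_s(y)=p_{s+1}(Ay)\le p(Ay)\le p(y)$.

\emph{Step 3: Two time grids.} We claim that $G_0\cap G_D\cap W_j\ne\{0\}$ for some $j$. Call $(y,y')$ a \emph{pair at time $s$} if $y\in G_s$, $y'\in G_{s+D}$, and both vectors lie in the same $W_j$. There is a pair at time $0$ with both entries nonzero: take $y$ from Step~2 and $y'=A_wy\ne0$ with $|w|=D$.

The pairs form a finite union of closed cones. Hence the quotient
\[
\frac{q(y,y')}{p(y)+p(y')},
\]
which never exceeds $1$, attains a minimum $\delta$ over all nonzero pairs at all times. By \eqref{eq:inv} and \eqref{eq:G}, every nonzero image $(A_iy,A_iy')$ of a minimizer is a minimizer at the next time, and at least one image is nonzero. So there is a minimizer $(y,y')$ at time $0$. We may assume that $y\ne0$ and $y'\ne0$. Indeed, this is automatic if $\delta<1$, and if $\delta=1$ then every nonzero pair is a minimizer.

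By \eqref{eq:D} and \eqref{eq:G}, $(A^my,A^my')$ is a pair at time $m$ whose entries have the same norms as $y$ and $y'$. Minimality gives
\[
q(y,y')\le q(A^my,A^my')\le\sum_{|c|=m}q(A_cy,A_cy')=q(y,y').
\]
The Euclidean norm on $\C^2$ is strictly convex. So for $\nu$-almost every $\ell$, the vectors $(\ell A_cy,\ell A_cy')$ with $|c|=m$ lie on one ray. Since $p$ is a norm, some such $\ell$ does not vanish on $W_{j+m}$, where $y,y'\in W_j$. For this $\ell$ there is $(a,b)\ne(0,0)$ with $\ell A_c(ay+by')=0$ for all $c$ of length $m$. By \eqref{eq:span}, $ay+by'=0$. Thus $y$ is a multiple of $y'$, which proves the claim.

\emph{Step 4: Joining the intervals.} Fix $0\ne z\in G_0\cap G_D\cap W_j$. For a word $v$ of length $t$ we have $A_vz\in G_t\cap G_{t+D}$. By \eqref{eq:D}, at least one of the intervals $[t+1,t+m+1]$ and $[t+D+1,t+D+m+1]$ contains no multiple of $M$. So \eqref{eq:G} yields
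\begin{equation}\label{eq:local}
p(A^{m+1}A_vz)=p(A_vz)\qquad\text{for every word }v.
\end{equation}

We prove $p(A^kz)=p(z)$ for all $k$. For $k\le m+1$ this follows from \eqref{eq:local} and \eqref{eq:inv}. Suppose it holds for some $k\ge m$. Choose a functional $\phi$ with $|\phi|\le p$ and $\phi(A^kz)=p(z)$. Then $\sum_{|w|=k}\phi(A_wz)=\sum_{|w|=k}p(A_wz)$, and hence
\[
\phi(A_wz)=p(A_wz)\qquad(|w|=k).
\]
Choose $y=A_vz\ne0$ with $|v|=k-m$. By \eqref{eq:local} there is a functional $\psi$ with $|\psi|\le p$ and $\psi(A^{m+1}y)=p(y)$. Since $|\psi\circ A|\le p$, the same argument gives
\[
\psi(AA_cy)=p(A_cy)=\phi(A_cy)\qquad(|c|=m).
\]
By \eqref{eq:span}, $\psi\circ A$ and $\phi$ agree on $W_{j+k}$, which contains $A^kz$. Consequently
\[
p(z)\ge p(A^{k+1}z)\ge|\psi(A^{k+1}z)|=\phi(A^kz)=p(z).
\]
This completes the induction and contradicts $\rho(A)<1$.
\end{proof}

\subsection{A procedure with quadratic ratio}

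For $F=(F_{ij})$ put
$\Theta_k(F)=\sum_{i_1,\dots,i_k}|\tr(F_{i_1i_2}F_{i_2i_3}\cdots F_{i_ki_1})|$.
By Lemma~\ref{lem:trace}, $\mu(F)>1$ if and only if $\Theta_k(F)>n$ for some $k$.

\begin{proc}\label{proc}
Set $M=1$.
\begin{enumerate}
\item[{[1]}] Run through all $k\ge1$ and increasingly accurate approximations of $A$ until one of the inequalities
\[
\text{(a)}\quad\Sigma_k(A^{5n^2M})<1,\qquad\qquad\text{(b)}\quad\Theta_k(A^M)>n
\]
is verified.
\item[{[2]}] In case (a), return $5n^2M$. In case (b), increase $M$ by one and go to [1].
\end{enumerate}
\end{proc}

\begin{theorem}\label{thm:upper}
For stable linear interconnections of dimension $n$, Procedure~\ref{proc} has ratio $5n^2$, with approximate as well as exact data.
\end{theorem}

\begin{proof}
Both tests are strict inequalities for explicit continuous functions of $A$. If one holds, it can be verified from a sufficiently accurate approximation. If $\mu(A^M)>1$, then (b) holds for some $k$. Otherwise Theorem~\ref{thm:exp}, applied to $A^M$, shows that (a) holds for some $k$. So step [1] always ends.

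By Theorem~\ref{thm:crit}, (b) is impossible for $M=M_*(A)$. The procedure therefore stops at some $M\le M_*(A)$. By the same theorem, its output is admissible.
\end{proof}

\subsection{A lower bound for exact data}

One might hope that exact arithmetic settles the case $\mu(A^M)=1$. It does so for scalar subsystems, by Remark~\ref{rem:scalar}. In general, a loss proportional to the dimension cannot be avoided.

\begin{theorem}\label{thm:exact}
There are $c>0$ and an undecidable set $\mathcal U$ of words with the following property. For each $n\ge1/c$ there is a computable bounded family of nilpotent rational $n\times n$ matrices $A(z)$ such that
\[
M_*(A(z))=1\quad\text{if }z\in\mathcal U,\qquad\qquad M_*(A(z))>cn\quad\text{if }z\notin\mathcal U.
\]
This holds for a fixed partition into two subsystems, and also for a fixed partition into subsystems of dimension at most three.
\end{theorem}

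\begin{proof}
Call a matrix composed of $3\times3$ blocks \emph{deterministic} if each block column has at most one nonzero block. Lemma~\ref{lem:und} provides $\mathcal U$ and bounded deterministic matrices $H_1(z),H_2(z)$ of a fixed size $n_0$ such that $\rho_1(H_1,H_2)<1$ if and only if $z\in\mathcal U$. The matrices
\[
T_a=\begin{pmatrix}0&\frac12H_a\\(-1)^aI&0\end{pmatrix},\qquad a=1,2,
\]
are deterministic and satisfy
\[
(T_1+T_2)^2=0,\qquad T_aT_b=\tfrac12\operatorname{diag}\big((-1)^bH_a,(-1)^aH_b\big).
\]
It follows that $\rho_1(T_1,T_2)^2=\rho_1(H_1,H_2)$.

Put $c=1/(4n_0)$ and $L=\lfloor cn\rfloor\ge1$. Let $A=A(z)$ describe two coupled delay lines,
\[
x_{a,1}(k+1)=T_1x_{1,L}(k)+T_2x_{2,L}(k),\qquad x_{a,l+1}(k+1)=x_{a,l}(k),
\]
where $a=1,2$ and $1\le l<L$. The dimension is $4n_0L\le n$. Any remaining coordinates are given zero dynamics, which does not affect $\mu$, and we disregard them. The coarse partition consists of the two lines, and the fine partition consists of the blocks of size three. In the coarse partition, $(A^L)_{ab}=I_L\otimes T_b$. Hence $A^{3L}=0$ and
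\begin{equation}\label{eq:AL}
\mu(A^L)=\rho_1(T_1,T_2).
\end{equation}

View $A$ as a directed graph whose edges carry its nonzero $3\times3$ blocks, and let $M\le L$. A walk that enters a line stays there for $L$ consecutive instants, unless it ends earlier. So every passage through a line by a walk of length $kM$ includes one of the instants $0,M,\dots,kM$. Since $T_1,T_2$ are deterministic, the walk is determined by its initial vertex and the lines occupied at these instants.

Thus, in either partition, each $3\times3$ block of $P_{i_k}A^M\cdots P_{i_1}A^MP_{i_0}$ is the matrix product along at most one walk. Therefore $\Sigma_k(A^M)$ is the sum of the norms of the products along all walks of length $kM$. It follows that $\mu(A)$ is the same for both partitions and that
\[
\mu(A^M)=\mu(A)^M\qquad(1\le M\le L).
\]
By \eqref{eq:AL}, these numbers are all less than $1$ if $z\in\mathcal U$, and all at least $1$ otherwise. Theorem~\ref{thm:crit} gives $M_*=1$ in the first case and $M_*\ge L+1>cn$ in the second.
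\end{proof}

\begin{corollary}
Let $n\ge1/c$. No algorithm with exact data has ratio $cn$ in dimension $n$. Moreover, it is undecidable whether $M=1$ is admissible for a stable rational interconnection of two linear subsystems of total dimension $n$.
\end{corollary}

\begin{proof}
On input $A(z)$, an algorithm with ratio $cn$ would return a number at most $cn$ exactly when $z\in\mathcal U$. Likewise, $M=1$ is admissible exactly when $z\in\mathcal U$.
\end{proof}

For fixed $n$, the matrices $A(z)$ are bounded and nilpotent. With a fixed input matrix, the systems thus share one exponential ISS estimate. Knowledge of that estimate does not help.

\section{Example}\label{sec:ex}

We now show that the order $n^2$ in Theorem~\ref{thm:exp} is sharp, and that it is sharp in Theorem~\ref{thm:upper} for approximate data. The example is a signed version of Wielandt's matrix, in the spirit of \cite{MP}. Take $n\ge2$ scalar subsystems and let
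\[
Ae_i=e_{i+1}\quad(i<n),\qquad Ae_n=\tfrac{(-1)^n}2(e_2-e_1).
\]
The eigenvalues satisfy $\zeta^n=(-1)^n(\zeta-1)/2$. If $|\zeta|\ge1$, then $|\zeta|\le|\zeta-1|/2$, which forces $\zeta=-1$. This is not a root, so $A$ is stable.

Consider a walk of length $M\le(n-1)^2$ from $i$ to $j$ in the graph of $A$. Suppose it uses the edge $n\to1$ exactly $a$ times and the edge $n\to2$ exactly $b$ times. Then
\[
j-i=M-na-(n-1)b.
\]
Successive uses of $n\to2$ are at least $n-1$ steps apart, so $b\le n-1$. The equation determines $b$ modulo $n$, and hence determines both $b$ and $a$. All such walks therefore have the same sign, and $\abs(A^M)=\abs(A)^M$. Since $\abs(A)$ is column stochastic, Remark~\ref{rem:scalar} gives $\mu(A^M)=1$ for $1\le M\le(n-1)^2$. Consequently
\begin{equation}\label{eq:jump}
M_*(A)>(n-1)^2,\qquad M_*(\theta A)=1\quad\text{for all }\theta\in(0,1).
\end{equation}

\begin{corollary}
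For $n\ge2$, no algorithm with approximate data has ratio $(n-1)^2$ in dimension $n$.
\end{corollary}

\begin{proof}
Run such an algorithm on $A$, answering each request exactly. It makes finitely many requests, and the same answers are valid for $\theta A$ if $\theta<1$ is close enough to $1$. Its output must be admissible for $A$ and at most $(n-1)^2M_*(\theta A)$. This contradicts \eqref{eq:jump}.
\end{proof}

\section{Conclusion}

For stable linear interconnections, the step number in the relaxed small-gain theorem can be brought within a factor $5n^2$ of its least value. With approximate data this order cannot be improved. With exact rational data and large $n$, a factor proportional to $n$ is still unavoidable, and we leave the optimal order open.

Both lower bounds are worst-case statements, caused by systems with $\mu(A^M)=1$ for some $M$. For all other stable linear systems, \eqref{eq:rho1} and Lemma~\ref{lem:trace} determine $M_*$ exactly. The upper bound is proved only for linear systems.

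\appendix
\section{Auxiliary lemmas}

\subsection{A spanning lemma}

The decomposition below belongs to the Perron--Frobenius theory of completely positive maps \cite{EH}. For $d=1$, bounds on the required word length are called quantum Wielandt inequalities \cite{SPWC,MS}, and a quadratic bound is given in \cite{Shi}. We include a proof of the version we need, which covers every period. The lexicographic argument is in the spirit of Ufnarovskii's independence theorem \cite{Ufn}.

\begin{lemma}\label{lem:span}
Let $A_1,\dots,A_N\in\C^{n\times n}$ be irreducible and $m=2n^2-1$. There is a decomposition $\C^n=W_0\oplus\dots\oplus W_{d-1}$ into nonzero subspaces, indexed modulo $d$, such that $A_iW_j\subset W_{j+1}$ and \eqref{eq:span} holds.
\end{lemma}

\begin{proof}
Write $S_k=\operatorname{span}\{A_w:|w|=k\}$.

\emph{Step 1: Long words.} By Burnside's theorem, the nonempty products span $\C^{n\times n}$. There is a multilinear noncommutative polynomial whose values on $\C^{n\times n}$ are scalar matrices, not all zero \cite{Raz}. Evaluating it at suitable products gives $I\in S_e$ for some $e\ge1$. Hence the spaces $S_{le}$ increase with $l$ and eventually equal a fixed space $S$.

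The $e$th roots of unity $\zeta$ for which $(\zeta A_i)_i$ is similar to $(A_i)_i$ form a cyclic group. Let $d$ be its order and $\zeta_0$ a generator, with $UA_iU^{-1}=\zeta_0A_i$. By Schur's lemma we may assume $U^d=I$. The spaces $W_j=\ker(U-\zeta_0^jI)$ satisfy $A_iW_j\subset W_{j+1}$. The ranges of the $A_i$ span $\C^n$, so the $A_iW_j$ span $W_{j+1}$. In particular, all $W_j$ are nonzero.

Let $X$ be any matrix. The density theorem gives a noncommutative polynomial $f$ with $f((A_i)_i)=X$ and $f((\zeta A_i)_i)=0$ for all $e$th roots $\zeta$ outside the group. Summing over all $e$th roots retains only monomials of degree divisible by $e$. Thus $\sum_{a=0}^{d-1}U^aXU^{-a}\in S$, so $S$ contains all block diagonal matrices. It follows that
\begin{equation}\label{eq:long}
S_ky=W_{j+k}\qquad\text{for all }y\in W_j\setminus\{0\}\text{ and all large }k.
\end{equation}

\emph{Step 2: A short recurrence.} For a nonzero row vector $\ell$, let $\omega(\ell)$ be the lexicographically least infinite word such that $\ell A_w\ne0$ for all its prefixes $w$. It is obtained by always choosing the least letter that leaves a nonzero vector. For an infinite word $\omega$ put
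\[
E_\omega=\{0\}\cup\{\ell:\omega(\ell)\ge\omega\},\qquad E_\omega^+=\{0\}\cup\{\ell:\omega(\ell)>\omega\}.
\]
These are subspaces, because an infinite word that annihilates two vectors also annihilates their sum. Since $E_{\omega'}\subset E_\omega^+$ for $\omega'>\omega$, we have
\begin{equation}\label{eq:flag}
\sum_\omega\dim(E_\omega/E_\omega^+)\le n.
\end{equation}

Fix $\ell\ne0$, write $\omega(\ell)=\omega_1\omega_2\cdots$, and put $\ell_t=\ell A_{\omega_1\cdots\omega_t}$. Then $\omega(\ell_t)$ is the $t$th shift of $\omega(\ell)$. By \eqref{eq:flag} there are at most $n$ distinct shifts. So $\omega(\ell)$ is eventually periodic, with least period $\lambda\le n$. Apply \eqref{eq:flag} to the $\lambda$ periodic shifts. This gives $t_1<n$ and a word $v$ of length $\lambda$ with
\[
\omega(\ell_{t_1})=v^\infty,\qquad\dim(E_{v^\infty}/E^+_{v^\infty})\le n/\lambda.
\]

The space $E_{v^\infty}$ is invariant under right multiplication by $A_v$. Indeed, if $\ell'\in E_{v^\infty}$ and $\ell'A_v\ne0$, then $v\,\omega(\ell'A_v)\ge\omega(\ell')\ge v^\infty$. Each vector in $E^+_{v^\infty}$ is annihilated by a power of $A_v$, whereas $\ell_{t_1}$ is not. Hence $A_v$ restricts to an invertible map $B$ of the space $E_{v^\infty}A_v^{n-1}$, whose dimension is at most $n/\lambda$. This space contains $\ell_{t_0}$, where $t_0=t_1+(n-1)\lambda<n^2$.

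Define a two-sided sequence by
\[
\tilde\ell_{t_0+r\lambda+i}=(\ell_{t_0}B^r)A_{v_1\cdots v_i}\qquad(r\in\Z,\ 0\le i<\lambda).
\]
It agrees with $\ell_t$ for $t\ge t_0$. If $\chi$ is the characteristic polynomial of $B$, the sequence satisfies the linear recurrence with polynomial $\chi(\zeta^\lambda)$. This polynomial has degree at most $n$ and nonzero constant term. Therefore
\[
\tilde\ell_t=aJ^tY\qquad(t\in\Z)
\]
for a row vector $a$, a matrix $Y$, and an invertible matrix $J$ of size at most $n$.

\emph{Step 3: Short words.} Let $0\ne y\in W_j$, and let $\ell\ne0$ vanish on all summands except $W_{j+m}$. It suffices to show that $\ell S_my\ne0$. With the sequence from Step~2, put
\[
f(c)=\tilde\ell_{m-|c|}A_cy.
\]
The functional $\ell_{t_0}$ is nonzero on $W_{j+m-t_0}$, and $\ell_{t_0}=\tilde\ell_{t_0-r\lambda}A_v^r$ for $r\ge0$. So $\tilde\ell_{t_0-r\lambda}$ is nonzero on $W_{j+m-t_0+r\lambda}$. Taking $r$ large and using \eqref{eq:long}, we see that $f$ is not identically zero.

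Now $f(c)$ is a fixed linear function of $\xi(c)=(aJ^{m-|c|})^\top\otimes A_cy$. These vectors lie in a space of dimension at most $n^2$ and satisfy $\xi(ic)=(J^{-\top}\otimes A_i)\xi(c)$. Their span over $|c|\le k$ grows strictly with $k$ until it becomes constant. Hence $f(c)\ne0$ for some $c$ with $|c|<n^2$. For this $c$ we have $m-|c|\ge t_0$, and so $f(c)=\ell_{m-|c|}A_cy\in\ell S_my$.
\end{proof}

\subsection{A family of matrices for Theorem~\ref{thm:exact}}

We use the following form of Post's correspondence problem. There are finite alphabets $\mathcal X,\Delta$ and morphisms $g,h:\mathcal X^*\to\Delta^*$ such that
\[
\mathcal U=\{z\in\Delta^+:\ g(w)=z\,h(w)\text{ for some }w\in\mathcal X^*\}
\]
is undecidable. This is the reduction to the modified correspondence problem in \cite[Section~5.2]{Sip}, applied to a fixed universal machine. Only the first pair depends on the input, and an accepting computation uses that pair once.

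Encoding words by $3\times3$ matrices goes back to \cite{Pat}, and restarting a product by a rank-one matrix is used in \cite{BT00}. In \cite{Kie}, a solution makes a sum of absolute values exceed a threshold. Here a solution has to make such a sum fall below a threshold, so we give a construction.

\begin{lemma}\label{lem:und}
From $z\in\Delta^+$ one can compute deterministic rational matrices $H_1,H_2$, of fixed size and with uniformly bounded entries, such that $\rho_1(H_1,H_2)<1$ if and only if $z\in\mathcal U$.
\end{lemma}

\begin{proof}
Identify $\Delta$ with $\{1,\dots,b-1\}$, and let $[v]$ be the integer with base-$b$ expansion $v$. The map $v\mapsto[v]$ is injective. Put
\[
U_w=[g(w)],\qquad V_w=[z\,h(w)],\qquad g_a=b^{|g(a)|},\qquad h_a=b^{|h(a)|},
\]
and fix an integer $R$ larger than all $g_a$ and $h_a$. Then $z\in\mathcal U$ if and only if $U_w=V_w$ for some $w$.

\emph{The graph.} We build a multigraph with vertices $o,*,0,1,\dots,R-1$. Its edges carry matrices acting on columns $(1,j,V)^\top$. For each $a\in\mathcal X$ there are the following \emph{inner edges}, one for each integer value of the parameters:
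\[
\begin{array}{lll}
r\to r: & j\mapsto Rj+i, & 1\le r<R,\ \ 0\le i<R,\\
r\to 0: & j\mapsto j, & g_a\le r<R,\\
0\to 0: & j\mapsto g_aj+i, & 0\le i<g_a,\\
{*}\to 0: & j\mapsto g_aj+i, & 0\le i<g_a,\ \ i\ne[g(a)],\\
{*}\to *: & j\mapsto g_aj+[g(a)].&
\end{array}
\]
Each of them also performs $V\mapsto h_aV+[h(a)]$. It carries $\varepsilon$ times the matrix of this affine substitution. The rational $\varepsilon>0$ is fixed so small that the norms of all inner edges add up to at most $1/2$ and $\varepsilon|\mathcal X|R^2<1$.

With a number $\tau>0$ to be chosen below, add the edges
\[
\begin{array}{ll}
o\to *: & \tau^{-1}(1,0,[z])^\top e_1^\top,\\
o\to r: & \tau^{-1}(1,r,[z])^\top e_1^\top\qquad(1\le r<R),\\
0\to o: & e_1(\tfrac12,1,-1)\ \text{ and }\ e_1(-\tfrac12,1,-1)\qquad\text{(two edges)},\\
{*}\to o: & e_1(0,2,-2).
\end{array}
\]
The \emph{weight} of a walk is the norm of the matrix product along it.

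\emph{First returns.} Consider the walks that leave $o$ and then follow inner edges spelling a word $w$ of length $k$. They map $e_1$ to $\tau^{-1}\varepsilon^k(1,j,V_w)^\top$. By induction on $k$, the following values of $j$ occur, each exactly once:
\begin{itemize}
\item at $*$, the value $U_w<R^k$;
\item at $0$, all other integers in $[0,R^k)$;
\item at $r\ge1$, all integers in $[rR^k,(r+1)R^k)$.
\end{itemize}
In the induction step, the edges leaving $*$ and $0$ produce $[0,g_aR^k)$, and the edges $r\to0$ supply $[g_aR^k,R^{k+1})$.

For every integer $t$ we have $|t+\frac12|+|t-\frac12|=2|t|+\mathbf 1_{\{t=0\}}$. So the first-return walks from $o$ to $o$ that spell $w$ have total weight
\[
\tau^{-1}\varepsilon^k\big(\varphi(w)-\mathbf 1_{\{U_w=V_w\}}\big),\qquad
\varphi(w)=2\sum_{j=0}^{R^k-1}|j-V_w|+\mathbf 1_{\{V_w<R^k\}}.
\]

We set $\tau=\sum_w\varepsilon^{|w|}\varphi(w)$, and check that this is a rational number computable from $z$. Since $V_w<b^{|z|}(R-1)^k$, we have $V_w<R^k$ for all $k$ beyond a computable bound. For these $k$,
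\[
\varphi(w)=V_w(V_w+1)+(R^k-V_w)(R^k-V_w-1)+1
\]
is a fixed quadratic form in $s_w=(1,R^k,V_w)^\top$. Moreover $s_{wa}=D_as_w$, where $D_a$ is a lower triangular integer matrix with diagonal $(1,R,h_a)$. The tail of $\tau$ is thus obtained from a geometric series in the rational matrix $\varepsilon\sum_aD_a\otimes D_a$. Its spectral radius is $\varepsilon|\mathcal X|R^2<1$, so the series can be summed exactly. The empty word gives $\tau\ge2[z]\ge2$, so all edge matrices are bounded independently of $z$.

The total weight of the first-return walks is now
\[
\sigma=1-\tau^{-1}\sum_{w:\,U_w=V_w}\varepsilon^{|w|},
\]
which is less than $1$ exactly when $z\in\mathcal U$. Each first-return product is a multiple of $e_1e_1^\top$. Hence the nonempty closed walks at $o$ have total weight $\sum_{l\ge1}\sigma^l$. The walks that do not pass through $o$ at an interior instant have finite total weight, by the choice of $\varepsilon$. Splitting a walk at its first and last visit to $o$, we conclude that the total weight of all walks is finite if and only if $z\in\mathcal U$.

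\emph{Two matrices.} Add edges with zero matrix until every vertex has $2^s$ outgoing edges, for a fixed $s$. Replace the outgoing edges of each vertex by a binary tree of depth $s$. The last edges of the tree carry the original matrices and lead to the original targets, and the other edges carry $I$. This does not affect finiteness of the total weight.

Label the two edges leaving each vertex by $1$ and $2$. Let the block $(v',v)$ of $H_a$ be the matrix on the edge $v\to v'$ with label $a$, and zero if there is no such edge. Then $H_1,H_2$ are deterministic, and $\sum_{|w|=k}\|H_w\|$ is the total weight of the walks of length $k$. By \eqref{eq:rho1}, these numbers are summable if and only if $\rho_1(H_1,H_2)<1$.
\end{proof}

\end{document}
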